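# Locally Optimal Descent without a Variance: The Stepsize Should Share Its Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLyDER scheduler of Yehudai et al. (2023) estimates a locally optimal stepsize from a mini-batch. Its analysis draws independent batches for the stepsize and for the descent direction, while its implementation uses one batch for both. We ask what this sharing does, and show that it makes the method robust to heavy tails. For every batch size $n\ge2$ and every noise distribution with a finite mean, the shared-batch step has a finite variance. Its guaranteed descent matches that of the best stepsize chosen with knowledge of the true gradient, up to an error controlled by first moments of one-dimensional projections of the noise. This is a James–Stein oracle inequality with no variance assumption. It yields the optimal complexity for smooth non-convex optimization under a $p$-th moment bound, $1<p\le2$, with no clipping threshold. We also prove that for $p<2$ this is impossible without sharing. Every stepsize rule that does not see the current direction is polynomially slower, even if it knows the objective, and so is the exponentially averaged scheduler.

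## 1 Introduction

A stochastic gradient method needs two things at each iteration: a direction, and a distance to move along it. The descent lemma identifies a best distance, but the formula involves the unknown true gradient. The GLyDER scheduler (Yehudai et al., 2023) replaces this formula by a ratio of two statistics, both computed from inner products of stochastic gradients.

The ratio can be computed from the gradients that form the direction, or from a fresh sample. Yehudai et al. analyze the second option and run experiments with the first, presenting the difference as a technical matter. For Lipschitz objectives and bounded noise, they show that the second option reaches squared gradient norm $\epsilon$ with $\tilde O(\epsilon^{-3})$ stochastic gradients. Nothing is proved about the first.

In this paper we ask whether the dependence created by a shared batch helps or hurts. It might be expected to hurt, since it biases the update. However, it also lets the stepsize react to the noise that is about to be added to the iterate. We show that the GLyDER ratio reacts in just the right way, and that some reaction of this kind is necessary.

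Our contributions are the following, where $q=p/(p-1)$.

- We prove an oracle inequality for the shared-batch step, assuming only that the noise has a mean (Theorem 2.1). The benchmark is the best stepsize for the *realized* direction, the leading constant is $1$, and there is no dependence on the dimension. The main tool is a new inequality for sums of independent vectors, which bounds a second moment by a weak first moment (Theorem 2.2).

- We deduce a convergence bound for arbitrary integrable noise (Theorem 2.3). Under a $p$-th moment bound it gives the optimal complexity $O(\epsilon^{-1-q/2})$. For $p<2$ it improves on the worst-case bound when the noise is spread over many directions (Corollary 2.4).

- We prove a tight $\Omega(\epsilon^{-q})$ lower bound for all stepsizes chosen independently of the current direction (Theorem 3.1). The stepsizes may be adaptive, negative or unbounded, and may use full knowledge of the objective. This bound was previously known for deterministic non-increasing schedules. Our proof also covers exponential averaging of the shared-batch stepsize (Theorem 3.2).

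For example, at $p=4/3$ a shared batch needs $O(\epsilon^{-3})$ stochastic gradients, while independent batches need $\Omega(\epsilon^{-4})$.

### 1.1 Related work

**Locally optimal stepsizes.** Stepsizes based on a signal-to-noise ratio were proposed by Schaul et al. (2013). Zhuang et al. (2019) learn a stepsize online from two independent gradients per iteration. These works, like Yehudai et al. (2023), require a finite variance. Scale-free rules built from one or two stochastic gradients are also studied, from a minimax-regret viewpoint, in arXiv:2612.49485.

**Shrinkage estimation.** The shared-batch step is a positive-part James–Stein estimator of the gradient (James & Stein, 1961; Baranchik, 1964). Gaussian oracle inequalities for such estimators are classical (Donoho & Johnstone, 1995). Non-Gaussian results are due to Muandet et al. (2016), Fathi et al. (2022), Utpala & Sriperumbudur (2022) and Blanchard et al. (2024). Arashi & Amintoosi (2026) apply Stein shrinkage to stochastic gradients under Gaussian noise. All of these assume at least a finite variance, and we know of no earlier oracle inequality for this estimator without one.

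**Heavy-tailed optimization.** The optimal complexity $\epsilon^{-1-q/2}$ is attained by clipping (Zhang et al., 2020) and by normalization (Hübler et al., 2025; Liu & Zhou, 2025). Thus the exponent in Corollary 2.4 is known; the point is that the GLyDER formula attains it as it stands. Directional moment conditions like ours appear in mean estimation (Cherapanamjeri et al., 2022) and in the analysis of clipping for convex problems (Liu, 2025).

**Lower bounds for SGD.** Drori & Shamir (2020) treat the finite-variance case, and we borrow their idea of placing each noise vector in a fresh coordinate. The closest result to Theorem 3.1 is that of Fatkhullin et al. (2026). They prove the bound $\Omega(\epsilon^{-q})$ for deterministic, positive, non-increasing schedules, together with a dependence on the confidence level that we do not track. Their theorem does not apply to stepsizes computed from data, such as any version of GLyDER. Liu (2026b) proves a lower bound specific to AdaGrad.

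## 2 Locally Optimal Descent from a Single Batch

In this section we first define the shared-batch step and the ideal step to which it is compared. We then bound the distance between the two, and derive convergence guarantees.

**Problem formulation.** Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and let $f(x_0)-\inf f\le R$. We call $x$ *$\epsilon$-stationary* if $\|\nabla f(x)\|^2\le\epsilon$. At any point $x$ we can draw fresh i.i.d. stochastic gradients $g^i=\nabla f(x)+\xi^i$ with $\mathbb E\,\xi^i=0$. The law of the noise may depend on $x$, and **no variance is assumed**. Write $\bar g$ and $\bar\xi$ for the averages over a batch of size $n$, and set
$$
\delta_n(x)=\mathbb E\|\bar\xi\|,\qquad \tau_n(x)=\sup_{\|u\|=1}\mathbb E|\langle u,\bar\xi\rangle| .
$$
We always have $\tau_n\le\delta_n$, and for rotation-invariant noise $\tau_n=\Theta(\delta_n/\sqrt d)$. Throughout, $s_+=\max\{s,0\}$ and $0/0=0$.

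### 2.1 The Shared-Batch GLyDER Step

> **Algorithm 1: Shared-batch GLyDER**
>
> **Input:** $x_0$, $L$, batch size $n\ge2$.
>
> **For** $t=0,\dots,T-1$:
> 1. Draw $g^1,\dots,g^n$ at $x_t$.
> 2. Set $\mu=\frac1{n(n-1)}\sum_{i\ne j}\langle g^i,g^j\rangle$ and $\gamma=\|\bar g\|^2$.
> 3. Update $x_{t+1}=x_t-\frac1L\cdot\frac{\mu_+}{\gamma}\,\bar g$.

This is Algorithm 1 of Yehudai et al. with the two batches identified and negative stepsizes set to zero, as in their implementation. As in their proofs, the direction is the batch mean. Their practical algorithm has an extra factor $(n-1)/n$ in the ratio, which amounts to replacing $L$ by $Ln/(n-1)$. It also averages the stepsize over time, which we discuss in Section 3.2.

The James–Stein form comes from the identity
$$
\gamma-\mu=\frac1{n(n-1)}\sum_{i=1}^n\|g^i-\bar g\|^2 ,
$$
which also shows that $\mu\le\gamma$.

Fix a point $x$, write $\nabla=\nabla f(x)$, and define
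$$
\hat v=\frac{\mu_+}{\gamma}\,\bar g,\qquad v^*=\frac{\langle\nabla,\bar g\rangle}{\gamma}\,\bar g,\qquad G=\mathbb E\|v^*\|^2\le\|\nabla\|^2 .
$$
For every multiple $v$ of $\bar g$, the descent lemma gives
$$
2L\big(f(x)-f(x-v/L)\big)\ \ge\ 2\langle\nabla,v\rangle-\|v\|^2\ =\ \|v^*\|^2-\|v-v^*\|^2 . \tag{1}
$$
Hence $v^*/L$ is the locally optimal step for the realized direction, namely Eq. (2) of Yehudai et al. No stepsize rule can certify an expected descent larger than $G/(2L)$ through (1). The quantity $\|\hat v-v^*\|^2$ measures exactly how much Algorithm 1 loses against this ideal.

### 2.2 Approximation of the Locally Optimal Step

Our main result bounds this loss.

**Theorem 2.1.** *There is a universal constant $c$ such that for every dimension, every $n\ge2$ and every noise distribution with mean zero,*
$$
\mathbb E\|\hat v-v^*\|^2\le c\,\tau\big(\sqrt G+\tau\big),\qquad\text{where }\tau=\tau_n(x).
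$$
*Consequently, $2L\,\mathbb E\big[f(x)-f(x-\hat v/L)\big]\ge G-c\,\tau(\sqrt G+\tau)$.*

The proof is in Appendix A.2, and we have not optimized $c$. The theorem has several consequences.

- The step $\hat v$ has a finite second moment even when $\bar g$ has no moment above the first.
- Whenever $G\gg\tau^2$, the guaranteed descent is a $1-o(1)$ fraction of the ideal one. The ratio $\mu/\gamma$ was designed to estimate the stepsize that is optimal on average. With a shared batch it tracks the stepsize that is optimal for each realization.
- Since $v^*$ is the projection of $\nabla$ onto the line through $\bar g$, we obtain an oracle inequality for mean estimation:
$$
\mathbb E\|\hat v-\nabla\|^2\le\mathbb E\min_{\alpha\in\mathbb R}\|\alpha\bar g-\nabla\|^2+c\,\tau(\sqrt G+\tau).
$$

For intuition, take $d=1$ and $n=2$. If $g^1$ and $g^2$ have the same sign then $\hat v=2g^1g^2/(g^1+g^2)$, and otherwise $\hat v=0$. This harmonic mean is large only if *both* samples are large, so the tail probability is squared. Appendix A.5 shows that neither term of the bound can be removed, and that the second moment cannot be replaced by a higher one.

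In general, the role of this observation is played by the following inequality. For a random vector $X$, let $w(X)=\sup_{\|u\|=1}\mathbb E|\langle u,X\rangle|$.

**Theorem 2.2.** *Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with mean zero. Put $S=\sum_iX_i$ and $V=\sum_i\|X_i\|^2$. Then*
$$
\mathbb E\big(\|S\|-\sqrt V\big)^2\ \le\ \mathbb E\,\frac{(\|S\|^2-V)^2}{\|S\|^2+V}\ \le\ 2\pi\,w(S)^2 .
$$

The proof is in Appendix A.1. Both $\|S\|$ and $\sqrt V$ may have infinite variance, and both may be of order $\sqrt d\,w(S)$. Their difference is nevertheless of order $w(S)$ in $L^2$. The argument combines two classical tools: the random splitting used in decoupling (de la Peña & Giné, 1999), and the Gaussian averaging behind the little Grothendieck theorem (see Pisier, 2012).

### 2.3 Convergence of the Algorithm

**Theorem 2.3.** *Suppose that $\tau_n(x)\le\tau$ and $\delta_n(x)\le\delta$ for all $x$, where $\tau\le\delta$. Then Algorithm 1 satisfies*
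$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4LR}{T}+2\delta\sqrt{\frac{2LR}{T}}+c'\tau\delta
$$
*for a universal constant $c'\ge1$.*

The proof is in Appendix A.3. The first two terms are twice the bound that Yehudai et al. obtain for their ideal stepsizes, with the standard deviation of the noise replaced by its mean norm. The last term is the price of not knowing the gradient. For rotation-invariant noise it is of order $\delta^2/\sqrt d$.

**Corollary 2.4.** *Let $p\in(1,2]$ and $0<\varsigma\le\sigma$. Suppose that at every point, and for every unit vector $u$,*
$$
\mathbb E\|\xi\|^p\le\sigma^p,\qquad \mathbb E|\langle u,\xi\rangle|^p\le\varsigma^p .
$$
*Let $0<\epsilon\le\min\{LR,\sigma\varsigma\}$. For suitable $n$ and $T$, Algorithm 1 achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ using*
$$
nT=O_p\!\left(\frac{LR\,\sigma^{q}}{\epsilon^{1+q/2}}\cdot\Big(\frac{\varsigma}{\sigma}\Big)^{q/2-1}\right)
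$$
*stochastic gradients.*

The proof is in Appendix A.4. The choice $\varsigma=\sigma$ is always allowed, and then the bound matches the lower bound for zero-respecting algorithms (Zhang et al., 2020; Liu & Zhou, 2025). At $p=2$ it replaces the $\tilde O(\epsilon^{-3})$ guarantee for GLyDER by $O(\epsilon^{-2})$, with neither bounded noise nor a Lipschitz objective. The noise parameters enter only through the choice of $n$ and $T$.

## 3 Independent Batches and Exponential Averaging

We now show that Corollary 2.4 fails if the stepsize cannot react to the current batch. Consider methods of the form
$$
x_{t+1}=x_t-\eta_t\bar g_t , \tag{2}
$$
where $\bar g_t$ is the mean of $n_t$ fresh stochastic gradients at $x_t$, which we call *direction samples*. The batch size $n_t$ is chosen adaptively, before the batch is drawn.

### 3.1 Stepsizes Independent of the Direction

Call a rule *decoupled* if $\eta_t\in\mathbb R$ is also chosen before the batch is drawn. The rule may use the objective $f$, the noise distribution, the whole history, and any number of auxiliary stochastic gradients, free of charge. Examples include all fixed schedules, the two-batch GLyDER algorithm, and the ideal stepsize $\frac1L\cdot\frac{\|\nabla f(x_t)\|^2}{\|\nabla f(x_t)\|^2+\sigma^2}$.

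With infinite variance, one such step on a quadratic already gives $\mathbb E\|\nabla f(x_1)\|^2=\infty$ (Zhang et al., 2020). That example does not rule out fast convergence with good probability. The next theorem does.

**Theorem 3.1.** *For each $p\in(1,2]$ there is $c_p>0$ with the following property. Let $L,R,\sigma>0$, let $0<\epsilon\le10^{-6}LR$, and let $N$ be a positive integer with*
$$
N\le c_p\left(\frac{\sigma\sqrt{LR}}{\epsilon}\right)^{q}.
$$
*There are an $L$-smooth function $f$ on $\mathbb R^{1+10N^2}$ with $f(0)-\min f\le R$, and a symmetric noise distribution that does not depend on $x$ and satisfies $\mathbb E\|\xi\|^p\le\sigma^p$, such that the following holds. For every decoupled rule started at $0$, with probability at least $0.85$, no iterate computed from at most $N$ direction samples is $\epsilon$-stationary.*

The proof is in Appendix B. All the near-stationary points of $f$ lie at the far end of a long, narrow valley. One large noise vector throws the iterate out of the valley, and it then has a long way to travel again. Success therefore requires a run of steps with a large total stepsize and no large perturbation. A supermartingale argument shows that no decoupled rule is likely to produce such a run.

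The bound is tight when also $\epsilon\le\sigma^2$. Indeed, by Theorem 4.1 of Liu (2026a), $N$ steps of SGD with a suitable constant stepsize satisfy
$$
\Big(\mathbb E\Big[\Big(\tfrac1N\textstyle\sum_t\|\nabla f(x_t)\|^2\Big)^{p/2}\Big]\Big)^{2/p}=O_p\Big(\frac{LR}{N}+\frac{\sigma^2}{N^{2/q}}+\frac{\sigma\sqrt{LR}}{N^{1/q}}\Big).
$$
So in the worst case no decoupled rule beats a tuned constant stepsize by more than a constant factor. Sharing the batch gains a factor of order $(LR/\epsilon)^{q/2-1}$.

### 3.2 Exponential Averaging

To reduce noise, the practical GLyDER scheduler averages its stepsize over time:
$$
\eta_t=\beta\eta_{t-1}+(1-\beta)\frac{(\mu_t)_+}{L\gamma_t}.
$$
If the initial value lies in $[0,1/L]$, then $\eta_t\in[0,1/L]$ and $\eta_t\ge\beta\eta_{t-1}$ for all $t$. These two properties already rule out the optimal rate.

**Theorem 3.2.** *Let $\beta\in(0,1]$, and in Theorem 3.1 assume that $N\le c_p(\beta\sigma\sqrt{LR}/\epsilon)^q$. Then the conclusion also holds for every rule of the form (2) with $0\le\eta_t\le1/L$ and $\eta_{t+1}\ge\beta\eta_t$ for all $t$, even if $\eta_t$ depends on the current batch.*

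The proof is also in Appendix B. To be optimal under heavy tails, a stepsize in this range must be able to drop by an unbounded factor in a single iteration.

## 4 Discussion and Future Work

Sharing a batch between the stepsize and the direction changes what GLyDER can do. With a shared batch, it tracks the locally optimal step under a first-moment assumption and attains the optimal heavy-tailed rate. With an independent batch, or with any fixed amount of averaging, it is polynomially slower in the worst case for every $p<2$.

Our results are theoretical and concern a known smoothness constant. They do not contradict the empirical value of averaging, and the lower bounds apply only to methods that move along the current mini-batch gradient. Several questions remain. First, the minimum of the averaged and the instantaneous stepsizes might combine the benefits of both. Second, we have not shown that the term $\tau\delta$ in Theorem 2.3 is tight, and we do not claim that the dependence on $\varsigma$ in Corollary 2.4 is optimal. Finally, it would be interesting to find the best constants in Theorems 2.1 and 2.2.

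## A Proofs from Section 2

We repeatedly use the following fact about finite non-negative numbers:
$$
s^2\le A+Bs\quad\Longrightarrow\quad s^2\le2A+B^2 . \tag{3}
$$

### A.1 Proof of Theorem 2.2

We first show that independent integrable vectors $X,Y$ satisfy
$$
\mathbb E\,\frac{\langle X,Y\rangle^2}{\|X\|\,\|Y\|}\le\frac\pi2\,w(X)\,w(Y). \tag{4}
$$
Let $M_X=\mathbb E[XX^\top/\|X\|]$, which is finite because $X$ is integrable. By independence, the left side of (4) equals $\operatorname{tr}(M_XM_Y)\le\|M_X\|_F\|M_Y\|_F$. Let $h$ be an independent standard Gaussian vector. Then
$$
\|M_X\|_F^2=\mathbb E\frac{\langle M_XX,X\rangle}{\|X\|}\le\mathbb E\|M_XX\|=\sqrt{\tfrac\pi2}\,\mathbb E|\langle M_Xh,X\rangle|\le\sqrt{\tfrac\pi2}\,w(X)\,\mathbb E\|M_Xh\| .
$$
Since $\mathbb E\|M_Xh\|\le\|M_X\|_F$, we get $\|M_X\|_F\le\sqrt{\pi/2}\,w(X)$. The same holds for $Y$, which proves (4).

Now put $W=\|S\|^2-V=\sum_{i\ne j}\langle X_i,X_j\rangle$. Let $I$ be a uniformly random subset of $[n]$, let $J$ be its complement, and write $S_I=\sum_{i\in I}X_i$. Averaging over $I$ alone gives
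$$
\mathbb E_I\langle S_I,S_J\rangle=\frac W4,\qquad \mathbb E_I\big[\|S_I\|^2+\|S_J\|^2\big]=\frac{\|S\|^2+V}2 .
$$
By the Cauchy–Schwarz inequality over $I$,
$$
\frac{W^2}{\|S\|^2+V}\le8\,\mathbb E_I\frac{\langle S_I,S_J\rangle^2}{\|S_I\|^2+\|S_J\|^2}\le4\,\mathbb E_I\frac{\langle S_I,S_J\rangle^2}{\|S_I\|\,\|S_J\|}.
$$
For fixed $I$, the vectors $S_I$ and $S_J$ are independent. Each is a conditional expectation of $S$, so Jensen's inequality gives $w(S_I),w(S_J)\le w(S)$. Taking expectations and applying (4) yields the bound $2\pi w(S)^2$.

The first inequality of the theorem follows from $(\|S\|+\sqrt V)^2\ge\|S\|^2+V$. ∎

### A.2 Proof of Theorem 2.1

Put $X_i=\xi^i/n$, so that $S=\bar\xi$ and $w(S)=\tau$. Let $V$ and $W$ be as above, and define
$$
a=\|\nabla\|^2,\quad b=\langle\nabla,\bar g\rangle,\quad \lambda=\langle\nabla,S\rangle,\quad Q=a+\|S\|^2+V,\quad \rho=\|\hat v-v^*\|^2 .
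$$
Expanding the definitions gives
$$
b=a+\lambda,\qquad \gamma=a+2\lambda+\|S\|^2,\qquad \mu=a+2\lambda+\tfrac n{n-1}W .
$$

**Step 1: a pointwise bound.** We claim that
$$
\rho\le32\,\frac{\lambda^2+W^2}{Q}. \tag{5}
$$
If $\gamma=0$ then $\rho=0$. So assume $\gamma>0$, in which case $\rho\gamma=(\mu_+-b)^2$. We make three observations.

1. We have $|\mu_+-b|\le|\lambda|+2|W|$. Indeed, if $\mu\ge0$ or $b\ge0$, then $|\mu_+-b|\le|\mu-b|=|\lambda+\frac n{n-1}W|$. Otherwise $|\mu_+-b|=-a-\lambda\le|\lambda|$.
2. We have $\rho\le Q$. Indeed, $0\le\mu_+\le\gamma$ implies $|\mu_+-b|\le\max\{|b|,|\gamma-b|\}$. Since $\gamma-b=\langle S,\bar g\rangle$, this gives $\rho\le\max\{a,\|S\|^2\}$.
3. We have $Q\le2\gamma+4|\lambda|+|W|$, because $2\gamma-Q=a+4\lambda+W$.

Multiply the third inequality by $\rho$ and use the first two:
$$
\rho Q\le2(|\lambda|+2|W|)^2+\sqrt{\rho Q}\,(4|\lambda|+|W|).
$$
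By (3),
$$
\rho Q\le4(|\lambda|+2|W|)^2+(4|\lambda|+|W|)^2\le32(\lambda^2+W^2),
$$
which is (5).

Set $A_1=\mathbb E[W^2/Q]$ and $A_2=\mathbb E[\lambda^2/Q]$. Theorem 2.2 gives $A_1\le2\pi\tau^2$. Also $A_2\le a<\infty$. If $a=0$ we are done, so assume $a>0$.

**Step 2: bounding $A_2$.** Let $H=\mathbb E\big[a^2/(2a+V)\big]$. We claim that
$$
A_2\le\tfrac9{\sqrt2}\,\tau\sqrt H . \tag{6}
$$
Let $k=\lfloor n/2\rfloor$, so that $k/n\ge1/3$. This time let $I$ be a uniformly random $k$-element subset of $[n]$. With $u=\nabla/\|\nabla\|$, define
$$
r_I=\langle u,S_I\rangle,\qquad Y_I=a+\sum_{i\notin I}\|X_i\|^2 .
$$
Since $\mathbb E_Ir_I=\frac kn\langle u,S\rangle$, we have $\lambda^2\le9a(\mathbb E_Ir_I)^2$. Moreover,
$$
\mathbb E_I[r_I^2+Y_I]\le\mathbb E_I[\|S_I\|^2+Y_I]=a+V+\tfrac{k(k-1)}{n(n-1)}W\le Q ,
$$
where the last step uses $W\le\|S\|^2$. The Cauchy–Schwarz inequality over $I$ now gives
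$$
\frac{\lambda^2}Q\le9a\,\mathbb E_I\frac{r_I^2}{r_I^2+Y_I}.
$$

Fix $I$, and write $r=r_I$ and $Y=Y_I$. These variables are independent, and $\mathbb E|r|\le\tau$. Let $r',Y'$ be independent copies. Using $1/z=\int_0^\infty e^{-sz}ds$ and the Cauchy–Schwarz inequality in $s$,
$$
\mathbb E\frac{r^2}{r^2+Y}=\int_0^\infty\mathbb E\big[r^2e^{-sr^2}\big]\,\mathbb E\big[e^{-sY}\big]\,ds\le\left(\mathbb E\frac{r^2r'^2}{r^2+r'^2}\right)^{1/2}\left(\mathbb E\frac1{Y+Y'}\right)^{1/2}.
$$
The first factor is at most $(\mathbb E|rr'|/2)^{1/2}\le\tau/\sqrt2$. The variable $Y+Y'$ is $2a$ plus a sum of $2(n-k)\ge n$ independent copies of $\|X_1\|^2$, so it stochastically dominates $2a+V$. Hence the second factor is at most $\sqrt H/a$, which proves (6).

**Step 3: comparing $H$ with $G$.** Since $Q=a+2V+W\le2(2a+V)+|W|$,
$$
\frac{a^2}{2a+V}\,Q\le2a^2+\frac{a|W|}2\le2\Big(a+\frac{|W|}8\Big)^2 .
$$
We have $a\le|b|+|\lambda|$, $\gamma\le2Q$ and $|b|=\sqrt\gamma\,\|v^*\|$. Therefore
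$$
\frac a{\sqrt{2a+V}}\le2\|v^*\|+\frac{\sqrt2\,|\lambda|}{\sqrt Q}+\frac{\sqrt2\,|W|}{8\sqrt Q}.
$$
Take $L^2$ norms and use $A_1\le2\pi\tau^2$ to get $\sqrt H\le2\sqrt G+\sqrt{2A_2}+\tau/2$. Substituting into (6),
$$
A_2\le\tfrac9{\sqrt2}\,\tau\big(2\sqrt G+\tau/2\big)+9\tau\sqrt{A_2}.
$$
By (3), $A_2\le26\tau\sqrt G+88\tau^2$. Finally, (5) gives
$$
\mathbb E\rho\le32(A_1+A_2)\le3040\,\tau(\sqrt G+\tau).
$$
The descent bound follows from (1). ∎

### A.3 Proof of Theorem 2.3

By Theorem 2.1, $\mathbb E[\|\hat v\|^2\mid x]=O(\|\nabla f(x)\|^2+\tau^2)$. Since $\nabla f$ is Lipschitz, induction shows that $\mathbb E\|x_t\|^2<\infty$ for all $t$. Hence all expectations below are finite.

Let $a_t$ and $G_t$ be the values of $a$ and $G$ at $x_t$, and put
$$
\bar a=\frac1T\sum_{t<T}\mathbb Ea_t,\qquad \bar G=\frac1T\sum_{t<T}\mathbb EG_t,\qquad \Delta=\frac{2LR}T .
$$
Summing the descent bound of Theorem 2.1 and using the concavity of the square root, we get $\bar G\le\Delta+c\tau\sqrt{\bar G}+c\tau^2$. Therefore
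$$
\sqrt{\bar G}\le\sqrt\Delta+(c+1)\tau . \tag{7}
$$

Next we bound the ideal descent from below. At a point with $a>0$, we have $a\le|b|+|\lambda|$ and $\|\bar g\|\le\sqrt a+\|S\|$. With $u=\nabla/\|\nabla\|$, it follows that
$$
\frac a{\sqrt a+\|S\|}\le\|v^*\|+|\langle u,S\rangle| .
$$
Take expectations and apply Jensen's inequality on both sides. This gives $a\le(\sqrt a+\delta)(\sqrt G+\tau)$, which also holds when $a=0$.

Average this inequality over the trajectory. By the Cauchy–Schwarz and Minkowski inequalities and (7),
$$
\bar a\le(\sqrt{\bar a}+\delta)\,\Gamma,\qquad\text{where }\Gamma=\sqrt\Delta+(c+2)\tau .
$$
By (3) and $\tau\le\delta$,
$$
\bar a\le\Gamma^2+2\delta\Gamma\le2\Delta+2\delta\sqrt\Delta+2(c+2)(c+3)\,\tau\delta .\qquad∎
$$

### A.4 Proof of Corollary 2.4

The inequality of von Bahr & Esseen (1965) states that independent centered real variables satisfy $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$ for $1\le p\le2$. It extends to vectors, because $\|z\|^p$ is a fixed multiple of $\mathbb E|\langle h,z\rangle|^p$ for a standard Gaussian $h$. Thus Theorem 2.3 applies with $\tau=2\varsigma n^{-1/q}$ and $\delta=2\sigma n^{-1/q}$. Choose
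$$
n=\left\lceil\Big(\frac{12c'\sigma\varsigma}{\epsilon}\Big)^{q/2}\right\rceil,\qquad T=\left\lceil\frac{24LR\,\sigma}{\epsilon\,\varsigma}\right\rceil .
$$
Then $n\ge2$, $c'\tau\delta\le\epsilon/3$ and $\delta^2\le\sigma\epsilon/(3\varsigma)$. The first two terms in Theorem 2.3 are therefore at most $\epsilon/6$ and $\epsilon/3$. Multiplying $n$ by $T$ gives the stated complexity. ∎

### A.5 Sharpness of Theorem 2.1

All three examples have $d=1$.

**The term $\tau^2$.** Take $\nabla=0$ and uniform noise on $\{-1,1\}$. Then $G=0$, $\tau^2\le1/n$, and $\hat v=\frac n{n-1}\big(1-\frac1{n\bar g^2}\big)_+\bar g$. The quantity $n\,\mathbb E\hat v^2$ is positive for each $n\ge2$. By the central limit theorem it stays bounded away from zero as $n\to\infty$.

**The term $\tau\sqrt G$.** Take $\nabla=1$ and $0<\theta\le1/2$. Let the noise equal each of $\pm4n$ with probability $\theta/(2n)$, and $0$ otherwise. Then $\tau\le4\theta$ and $G\le1$. With probability at least $\theta/4$, exactly one noise term is non-zero and it is negative. In that case $\bar g=-3$ and $\mu=-7$, so $\hat v=0$ and $v^*=1$. Hence $\mathbb E(\hat v-v^*)^2\ge\tau/16\ge\tau\sqrt G/16$, which is not $O(\tau^2)$ as $\theta\to0$.

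**Higher moments.** Take $n=2$, $\nabla=0$, and symmetric noise with $\mathbb P(|\xi|>z)=z^{-\alpha}$ for $z\ge1$, where $\alpha>1$. When the two signs agree, $|\hat v|\ge\min\{|g^1|,|g^2|\}$. So $\mathbb P(|\hat v|>z)\ge z^{-2\alpha}/2$ for $z\ge1$, and $\mathbb E|\hat v|^{2\alpha}=\infty$.

## B Proofs from Section 3

We prove Theorems 3.1 and 3.2 together, taking $\beta=1$ for the former. Put
$$
K=\tfrac1{48}\sqrt{LR/\epsilon}\ge20,\qquad m=10N^2 .
$$

### B.1 The Objective

Write $z=(u,y)\in\mathbb R\times\mathbb R^m$. Let $B=\{(u,y):|u|+\|y\|\le1\}$, and define
$$
\Phi(z)=\max_{v\in B}\Big\{\langle v,z\rangle-\tfrac12\|v\|^2\Big\}.
$$
Then $\Phi(0)=0$, $\Phi\ge0$, and $\Phi(z)\to\infty$ as $\|z\|\to\infty$. The gradient of $\Phi$ is the Euclidean projection onto $B$, so it is $1$-Lipschitz. Explicitly, $\nabla\Phi=(s_1,\ s_2\,y/\|y\|)$, where
$$
s_1=\operatorname{sign}(u)(|u|-\nu)_+,\qquad s_2=(\|y\|-\nu)_+ ,
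$$
and $\nu\ge0$ is the least value for which $|s_1|+s_2\le1$. It follows that
$$
|s_1|+s_2=1\ \text{ if }\ |u|+\|y\|\ge1,\qquad s_2=0\ \text{ if }\ |u|\ge\|y\|+1 . \tag{8}
$$

Let $\chi(r)$ equal $1$ for $r\le1$, equal $\cos^2(\pi(r-1)/2)$ for $1\le r\le2$, and equal $0$ for $r\ge2$. Then $\chi'=-\pi\sqrt{\chi(1-\chi)}$, and $|\chi''|\le\pi^2/2$ away from $r\in\{1,2\}$.

Let $\psi(u)=K\big(8+4\arctan(u/K)\big)$. Then $K\le\psi\le15K$, $0<\psi'\le4$ and $|\psi''|\le1$. Also $\psi'\ge2$ on $[-K,K]$.

Define
$$
F(u,y)=\Phi(u,y)-\chi(\|y\|)\,\psi(u).
$$
Its partial gradients are
$$
\partial_uF=s_1-\chi\psi',\qquad \nabla_yF=\big(s_2+|\chi'|\psi\big)\frac y{\|y\|}. \tag{9}
$$
In particular $|\partial_uF|\le5$. The function $F$ attains its minimum, and $F(0)-\min F\le-8K+15K=7K$. The $uu$, $uy$ and $yy$ blocks of the Hessian of $\chi\psi$ have norms at most $1$, $2\pi$ and $75K$ respectively. So $\nabla F$ is Lipschitz with constant $1+2\pi+75K\le80K$.

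We claim that
$$
\|\nabla F(u,y)\|>\tfrac12\qquad\text{unless } u>K\text{ and }\|y\|<2 . \tag{10}
$$
There are three cases, according to the value of $\chi=\chi(\|y\|)$.

- If $\chi<1/16$, then $\|y\|>1$. By (8) and (9), $|\partial_uF|+\|\nabla_yF\|\ge1-1/4$. Hence $\|\nabla F\|\ge3/(4\sqrt2)>1/2$.
- If $1/16\le\chi\le15/16$, then $|\chi'|>3/4$, so $\|\nabla_yF\|>3K/4$.
- If $\chi>15/16$, then $\|y\|<2$. For $|u|\le K$ we have $\partial_uF<1-15/8$. For $u<-K$ we have $s_1\le0$, so (8) and (9) give $|\partial_uF|+\|\nabla_yF\|\ge1$.

This proves (10). The hard objective is
$$
f(x)=2\sqrt\epsilon\,\kappa\,F(x/\kappa),\qquad \kappa=160K\sqrt\epsilon/L .
$$
It is $L$-smooth, and $f(0)-\min f\le2240K^2\epsilon/L\le R$. By (10), the point $x=\kappa(u,y)$ can be $\epsilon$-stationary only if $u>K$ and $\|y\|<2$.

### B.2 The Noise

Set
$$
\alpha=\frac{1+p}2,\qquad \tilde\sigma=\frac\sigma{2\sqrt\epsilon},\qquad \ell=\frac{\tilde\sigma}{2q}(20N)^{1/p-1/\alpha},\qquad M=\ell\,(20N)^{1/\alpha}.
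$$
Let $Z$ satisfy $\mathbb P(Z\ge s)=\min\{1,(\ell/s)^\alpha\}$ for $s>0$. Let $e$ be an independent vector, uniform among the $2m$ signed coordinate vectors of the $y$-space. The noise is
$$
\xi=2\sqrt\epsilon\,\zeta,\qquad \zeta=\min\{Z,M\}\,e .
$$
It is symmetric. It also satisfies $\mathbb E\|\xi\|^p\le\sigma^p$, because
$$
\mathbb E\|\zeta\|^p\le\int_0^Mps^{p-1}(\ell/s)^\alpha ds=2q\,\ell^p(20N)^{p/\alpha-1}\le\tilde\sigma^p .
$$

In the coordinates $z_t=x_t/\kappa=(u_t,y_t)$, the update (2) reads
$$
z_{t+1}=z_t-\theta_t\big(\nabla F(z_t)+\bar\zeta_t\big),\qquad \theta_t=\frac{L\eta_t}{80K}.
$$

Number the direction samples in the order drawn, and let $(Z_i,e_i)$ generate the $i$-th one. Let $\mathcal E$ be the event that $Z_1,\dots,Z_N\le M$ and that $e_1,\dots,e_N$ lie on distinct coordinate axes. A union bound gives
$$
\mathbb P(\mathcal E^c)\le\frac1{20}+\binom N2\frac1m\le\frac1{10}.
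$$

From now on we consider only steps that use the first $N$ direction samples. By (9) and induction, $y_t$ and $\nabla_yF(z_t)$ lie in the span of the vectors $e_i$ drawn before step $t$. On $\mathcal E$, the noise vectors of step $t$ are orthogonal to this span and to each other. Hence on $\mathcal E$,
$$
\|y_{t+1}\|\ge\|y_t\|-|\theta_t|\,\|\nabla_yF(z_t)\|, \tag{11}
$$
and for every sample $i$ in batch $t$,
$$
\|y_{t+1}\|\ge|\theta_t|\,Z_i/n_t . \tag{12}
$$

### B.3 Success Requires a Long Run

Suppose that $\mathcal E$ holds and that $x_{t_1}$ is $\epsilon$-stationary. Then $u_{t_1}>K$ and $\|y_{t_1}\|<2$. Let $t_0$ be the last time before $t_1$ with $\|y_{t_0}\|\ge2$, or $t_0=0$ if there is none. Each of the steps $t_0,\dots,t_1-1$ ends at a point with $\|y\|<2$. We claim that
$$
\sum_{t=t_0}^{t_1-1}|\theta_t|\ge\frac K{10}. \tag{13}
$$

If $u_{t_0}\le K/2$, this follows from $|\partial_uF|\le5$, since the noise has no $u$-component.

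Otherwise $t_0\ne0$, so $\|y_{t_0}\|\ge2>\|y_{t_0+1}\|$. At $z_{t_0}$ we have $\chi'=0$, and thus $\|\nabla_yF\|=s_2\le1$. By (11), $s_2>0$. By (8), this forces $\|y_{t_0}\|>u_{t_0}-1>K/2-1$. Applying (11) again gives $|\theta_{t_0}|>K/2-3\ge K/10$, which proves (13).

We now pass to stepsizes that are known before each batch is drawn. For a decoupled rule, put $\tilde\theta_t=|\theta_t|$. For a rule as in Theorem 3.2, put $\tilde\theta_0=0$ and $\tilde\theta_t=\beta\theta_{t-1}$. In both cases $0\le\tilde\theta_t\le|\theta_t|$, and (13) implies
$$
\sum_{t=t_0}^{t_1-1}\tilde\theta_t\ge\frac{\beta K}{20}. \tag{14}
$$
In the second case this holds because shifting the sum loses at most its last term, and $\theta_t\le1/(80K)$.

Give sample $i$ of batch $t$ the weight $\omega_i=\tilde\theta_t/n_t$, and set $\omega_i=0$ if the rule never draws sample $i$. Call the sample *large* if $\omega_iZ_i\ge2$. By (12), none of the steps $t_0,\dots,t_1-1$ contains a large sample.

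Thus, on $\mathcal E$, success requires a run of consecutive samples among the first $N$, none of them large, whose total weight is at least $\beta K/20$.

### B.4 Long Runs Are Unlikely

The noise law does not depend on $x$, so all auxiliary randomness can be drawn in advance. Let $\mathcal F_i$ be generated by this randomness and by $(Z_j,e_j)_{j\le i}$. Then $v_i=\ell\omega_i/2$ is $\mathcal F_{i-1}$-measurable. Given $\mathcal F_{i-1}$, sample $i$ is large with probability $\min\{1,v_i^\alpha\}$. Define $D_0=0$ and
$$
D_i=\begin{cases}0&\text{if sample }i\text{ is large},\\ D_{i-1}+v_i&\text{otherwise.}\end{cases}
$$
By Section B.3, success on $\mathcal E$ implies $\max_{i\le N}D_i\ge h$, where $h=\beta K\ell/40$.

Let $r=\alpha/(\alpha-1)$. If $v_i\ge1$, then $D_i=0$. If $v_i<1$, write $D=D_{i-1}$, $v=v_i$ and $s=v(D+v)^{r-1}$. Using the convexity of $x\mapsto x^r$ and the identity $(r-1)\alpha=r$,
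$$
\mathbb E[D_i^r\mid\mathcal F_{i-1}]-D^r=(1-v^\alpha)(D+v)^r-D^r\le rs-s^\alpha\le r^r .
$$
The last inequality holds because $rs-s^\alpha$ is positive only when $s<r^{r-1}$.

It follows that $D_i^r+r^r(N-i)$, for $0\le i\le N$, is a non-negative supermartingale. By the maximal inequality,
$$
\mathbb P\Big(\max_{i\le N}D_i\ge h\Big)\le\frac{r^rN}{h^r}=\frac1{20}\left(\frac{80\,qr\,(20N)^{1/q}}{\beta\tilde\sigma K}\right)^{r},
$$
where we used $1/r+1/\alpha-1/p=1/q$.

Now $r\le2q$ and $\tilde\sigma K=\sigma\sqrt{LR}/(96\epsilon)$. So with $c_p=\frac1{20}(15360\,q^2)^{-q}$, the assumption $N\le c_p(\beta\sigma\sqrt{LR}/\epsilon)^q$ makes this probability at most $1/20$. Adding $\mathbb P(\mathcal E^c)\le1/10$, the probability that some iterate is $\epsilon$-stationary is at most $0.15$. This proves Theorems 3.1 and 3.2. ∎
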